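# Maximizing Linear Threshold Spread over a Bounded Horizon: Above $1-1/e$ with Redrawn Thresholds, Below It with Fixed Ones

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Habiba and Berger-Wolf showed that choosing $k$ individuals to maximize spread in a network that changes over $T$ timesteps is NP-hard, and they gave a $(1-1/e)$-approximation. We sharpen this result for the Linear Threshold model with constant $T$. Here $o(1)$ refers to growing $T$.

If thresholds are redrawn at every timestep, as in their analysis, we obtain the ratio $1-1/e+(\frac{3}{2e}-o(1))2^{-T}$ in randomized polynomial time. Assuming the Unique Games Conjecture, this gain over $1-1/e$ is optimal up to a factor $2+o(1)$. If each threshold is drawn only once, we obtain the ratio $(1-o(1))2^{1-T}$ and prove that every constant ratio above $2^{1-T}$ is NP-hard for $T\ge2$.

The main tool is an algorithm for maximum coverage in which each element lies in at most a constant number $f$ of sets. Its ratio is $1-1/e+(\frac{3}{2e}-o(1))/f$ as $f$ grows. This triples the second term of the Ageev–Sviridenko bound, and the constant $\frac3{2e}$ is optimal under the same conjecture.

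## 1 Introduction

This paper asks how well one can choose the initiators of a spreading process when contacts change with time and the number of timesteps is limited.

Kempe *et al.* [9] posed the question for static networks and proved that greedy selection gives essentially the ratio $1-1/e$ in the Independent Cascade and Linear Threshold models. Habiba and Berger-Wolf [8] carried this guarantee, together with NP-hardness, over to a sequence of $T$ snapshots. For Independent Cascade the ratio is optimal even for one snapshot, by Feige's theorem [6, 9], and recent progress concerns running time [19, 21]. For static Linear Threshold networks, Schoenebeck and Tao [17] proved APX-hardness. Schoenebeck *et al.* [18] showed that on undirected graphs greedy selection gains over $1-1/e$ only an amount that vanishes as $k$ grows.

In a dynamic network, however, the Linear Threshold model has two meanings. The analysis in [8] selects a new live edge at each timestep, which amounts to *redrawing* the thresholds. The description of the model there can also be read as keeping them *fixed*. Gayraud *et al.* [7] showed that spread over transient contacts is then not submodular. We know of no approximation guarantee for that case.

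We give nearly matching bounds under both readings. We also treat the version in which only *sources*, individuals with no incoming edges, may be initiators. Write $\alpha=1-1/e$, let $T$ be constant, and let $o(1)$ tend to zero as $T$ grows. UGC stands for the Unique Games Conjecture.

| Thresholds | Initiators | Ratio achieved | Hard to exceed |
|---|---|---|---|
| redrawn | anyone | $\alpha+(\frac3{2e}-o(1))2^{-T}$ | $\alpha+(\frac3e+o(1))2^{-T}$ under UGC |
| redrawn | sources | $\alpha+(\frac3e-o(1))2^{-T}$ | $\alpha+(\frac3e+o(1))2^{-T}$ under UGC |
| fixed | anyone | $(1-o(1))2^{1-T}$ | $2^{1-T}$ |
| fixed | sources | $2^{1-T}$ | $2^{1-T}$ |

Thus the ratio of [8] can be improved in the model analyzed there. With fixed thresholds it is NP-hard to attain already for $T=2$.

The redrawn model reduces to maximum coverage with frequency $f=2^T$. The best earlier ratio that we know for general $f$ is $1-(1-1/f)^f=\alpha+(\frac1{2e}+o(1))/f$, due to Ageev and Sviridenko [1]. Semidefinite programming is known to do better for $f=2$ [3, 12, 15]. We find the optimal coefficient of $1/f$, assuming UGC. The new step is a rounding that mixes independent selection with Gaussian perturbations of many different strengths.

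Section 4 proves the hardness results and Section 5 gives the algorithms.

## 2 Definitions and Preliminaries

### 2.1 Dynamic Network

**Definition 1** *A dynamic network on a set $I$ of $n$ individuals is a sequence $\langle G_1,\dots,G_T\rangle$ of weighted directed graphs. The edge from $u$ to $v\ne u$ in $G_t$ has rational weight $b_t(u,v)\ge0$, and $\sum_u b_t(u,v)\le1$ for all $v$ and $t$. An individual is a* source *if all its incoming weights are zero.*

We put $\ell_{v,t}(A)=\sum_{u\in A}b_t(u,v)$. Throughout, $R=2^{T-1}$.

### 2.2 Models of Spread

Starting from $A_0\subseteq I$, the active sets are
$$A_t=A_{t-1}\cup\{v:\ell_{v,t}(A_{t-1})\ge\theta_{v,t}\},\qquad t=1,\dots,T.$$
Each threshold is uniform on $(0,1]$.

**Redrawn thresholds:** all the $\theta_{v,t}$ are independent.

**Fixed thresholds:** $\theta_{v,t}=\theta_v$ for all $t$, and the $\theta_v$ are independent.

In both models the spread $\sigma(A_0)=\mathbb E|A_T|$ is monotone in $A_0$.

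### 2.3 Coverage and Label Cover

**Definition 2** *An instance of $f$-Coverage is a vertex set $V$, an integer $k$, and an explicitly listed distribution of hyperedges $H\subseteq V$ with $|H|\le f$. The goal is to maximize $\operatorname{cov}(S)=\Pr[H\cap S\ne\emptyset]$ subject to $|S|\le k$.*

**Fact 1** [1] *$f$-Coverage has a polynomial-time algorithm with ratio $1-(1-1/f)^f\ge\alpha+\frac1{2ef}$.*

A *Label Cover* instance is a biregular bipartite graph on $U\cup W$ with a map $\pi_{uw}:\Sigma\to\Gamma$ on each edge. Its value is the largest fraction of edges satisfying $\pi_{uw}(a_u)=c_w$, over all labelings $a_u\in\Sigma$ and $c_w\in\Gamma$. It is *$\delta$-smooth* if $\Pr_{w\mid u}[\pi_{uw}(a)=\pi_{uw}(a')]\le\delta$ for all $u$ and all $a\ne a'$. Here $w\mid u$ denotes a uniform neighbor of $u$.

**Fact 2** *For every constant $\delta\in(0,1/2)$ it is NP-hard to distinguish value $1$ from value at most $\delta$, with alphabets of constant size. One may require either that $|\Sigma|\le\delta^{-C_0}$ for an absolute constant $C_0$ [16], or that the instance is $\delta$-smooth [10].*

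UGC [11], in its standard biregular form, states that for every $\delta>0$ it is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$ when all maps are permutations of some constant alphabet.

## 3 Problem Statement

The Dynamic Influence Maximization problem of [8] is the following.

**Given:** a dynamic network with $T$ snapshots and an integer $k\le n$.

**Find:** a set $A_0$ of at most $k$ individuals. In the *source version*, they must be sources.

**Objective:** maximize $\sigma(A_0)$.

The ratio of a randomized algorithm refers to its expected value. The numbers $T$ and $f$ are constants, and the exponent of the running time may depend on them.

**Theorem 1 (redrawn thresholds)**

(a) *There is a randomized polynomial-time algorithm with ratio $\alpha+(\frac3{2e}-o(1))2^{-T}$, and with ratio $\alpha+(\frac3e-o(1))2^{-T}$ in the source version. For every $T$ its ratio is at least $\alpha+2^{-T}/(2e)$.*

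(b) *Assume UGC and let $T\ge3$. In both versions, every constant ratio above*
$$1-\Big(1-\frac1{R-1}\Big)^R=\alpha+\Big(\frac3e+o(1)\Big)2^{-T}$$
*is NP-hard.*

(c) *Without UGC, there is an absolute constant $c>0$ such that the ratio $\alpha+2^{-cT}$ is NP-hard in both versions for all large $T$.*

**Theorem 2 (fixed thresholds)** *Let $T\ge2$.*

(a) *There is a randomized polynomial-time algorithm with ratio $\max\{\frac3{4R},(\sqrt R+1)^{-2}\}$, and with ratio $1/R$ in the source version.*

(b) *In both versions, every constant ratio above $1/R$ is NP-hard.*

**Theorem 3 (coverage)**

(a) *$f$-Coverage has a randomized polynomial-time algorithm with ratio $\alpha+(\frac3{2e}-o(1))/f$, where $o(1)\to0$ as $f\to\infty$.*

(b) *Assume UGC and let $f\ge3$. Every constant ratio above $1-(1-\frac1{f-1})^f=\alpha+\frac3{2ef}+O(f^{-2})$ is NP-hard.*

## 4 Complexity

### 4.1 Coverage

The first reduction uses pairwise independence, following Austrin and Mossel [2], and the replacement method behind the invariance principle [13].

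**Proof of Theorem 3(b).** Let $\mu=1/(f-1)$. Define a distribution $\mathcal D$ on $\{0,1\}^f$ by giving probability $\mu^2$ to the all-ones vector and $\mu-\mu^2$ to each unit vector. These probabilities sum to one. The bits have mean $\mu$, are pairwise independent, and are never all zero.

*Construction.* Take a unique game with parameter $\delta$ and a small rational $\eta>0$. For $u\in U$ and $z\in\{0,1\}^\Sigma$ with $j$ zeros, create $(f-2)^j$ copies of the vertex $(u,z)$. A uniform vertex then has uniform $u$ and $\mu$-biased $z$. Set $k=\mu|V|$. Generate a hyperedge as follows.

1. Choose a uniform $w$ and independent neighbors $u_1,\dots,u_f$.
2. Choose rows $y_1,\dots,y_f\in\{0,1\}^\Sigma$ whose columns are independent samples of $\mathcal D$.
3. Obtain $z_i$ from $y_i\circ\pi_{u_iw}$ by replacing each bit, with probability $\eta$, by a fresh $\mu$-biased bit.
4. Take an independent uniform copy of each $(u_i,z_i)$.

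*Completeness.* Given a labeling of value at least $1-\delta$, select all copies of the $(u,z)$ with $z(a_u)=1$. These $k$ vertices have coverage at least $1-f\delta-\eta$, because column $c_w$ contains a one.

*Soundness.* Suppose the value is at most $\delta$, and let $|S|\le k$. Let $F_u(z)\in[0,1]$ be the probability that a uniform copy of $(u,\tilde z)$ lies outside $S$, where $\tilde z$ is $z$ after the noise of step 3. Put $F_w(y)=\mathbb E_{u\mid w}F_u(y\circ\pi_{uw})$. Then
$$1-\operatorname{cov}(S)=\mathbb E_w\mathbb E\prod_{i=1}^fF_w(y_i),\qquad \mathbb E_w\mathbb EF_w\ge1-\mu .$$

Let $\operatorname{Inf}_cF=\mathbb E(F-\mathbb E_cF)^2$, where $\mathbb E_c$ averages over bit $c$ in the $\mu$-biased measure. Noise multiplies the Fourier part of degree $d$ by $(1-\eta)^d$. Hence the influences of each $F_u$ and each $F_w$ sum to at most $\max_d d(1-\eta)^{2d}\le1/\eta$.

Label the vertices of the game independently, using each label with probability at least $\eta$ times its influence. Convexity of influence and the bound on the value give
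$$\mathbb E_w\sum_c(\operatorname{Inf}_cF_w)^2\le\mathbb E_{u,w}\sum_c\operatorname{Inf}_cF_w\cdot\operatorname{Inf}_{\pi_{uw}^{-1}(c)}F_u\le\delta/\eta^2.\tag{1}$$

Fix $w$ and replace the columns, one at a time, by columns of independent $\mu$-biased bits. At column $c$, write $F_w(y_i)=E_i+D_i$ with $E_i=(\mathbb E_cF_w)(y_i)$, and expand the product. Terms with at most two factors $D_i$ keep their expectation, by pairwise independence.

Group the other terms by their first three such factors. Each group equals $D_iD_jD_l$ times a number in $[0,1]$. The rows are pairwise independent at every stage, so
$$\mathbb E|D_iD_jD_l|\le\|D_iD_j\|_2\|D_l\|_2=(\operatorname{Inf}_cF_w)^{3/2}.$$
The total change is therefore at most $f^3\sum_c(\operatorname{Inf}_cF_w)^{3/2}$. By Cauchy–Schwarz and (1), its average over $w$ is at most $f^3\eta^{-3/2}\delta^{1/2}$.

After all replacements the expectation is $(\mathbb EF_w)^f$. Jensen's inequality now gives
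$$\operatorname{cov}(S)\le1-(1-\mu)^f+f^3\eta^{-3/2}\delta^{1/2}.$$
Choose $\eta$ small and then $\delta$ small. ∎

The other two reductions adapt Feige's partition systems [6]. Both use the ground set $U\times\Sigma$ and $k=|U|$. A solution $S$ defines lists $S_u=\{a:(u,a)\in S\}$ with $\mathbb E_u|S_u|\le1$.

**Lemma 1** *Suppose a Label Cover instance has value at most $\delta$ and all lists have size at most $B$. For a uniform $w$ with independent neighbors $u,u'$, the expected number of pairs $(a,a')\in S_u\times S_{u'}$ with $\pi_{uw}(a)=\pi_{u'w}(a')$ is at most $B^2\delta$.*

**Proof.** Label each $u$ by a uniform member of $S_u$. Independently, label each $w$ by projecting a uniform member of the list of a uniform neighbor. Use arbitrary labels when a list is empty. The expected value of this labeling is at least $B^{-2}$ times the quantity in the statement. ∎

**Lemma 2** *For every integer $r\ge2$ and $f\ge r^{7C_0+1}$, it is NP-hard to distinguish $f$-Coverage instances with optimum $1$ from those with optimum at most $\alpha+3/r$, whenever the latter number is below $1$.*

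**Proof.** Use Fact 2 with $\delta=r^{-7}$. Choose a uniform $w$, independent neighbors $u_1,\dots,u_r$, and a uniform map $h:\Gamma\to\{1,\dots,r\}$. The hyperedge consists of all $(u_i,a)$ with $h(\pi_{u_iw}(a))=i$. Its size is at most $r|\Sigma|\le f$. A labeling of value $1$ meets every hyperedge.

Suppose the value is at most $\delta$, and put $B=r^2$. Apply Markov's inequality, and apply Lemma 1 to the lists of size at most $B$. Except with probability $r/B+r^2B^2\delta=2/r$, the $r$ projected lists are pairwise disjoint. When they are disjoint, the hyperedge misses $S$ with probability at least $(1-1/r)^{\sum_i|S_{u_i}|}$ over $h$. By Jensen's inequality,
$$1-\operatorname{cov}(S)\ge(1-1/r)^r-2/r\ge1/e-3/r.\qquad∎$$

### 4.2 Redrawn Thresholds

**Proof of Theorem 1(b) and (c).** Take one of the hard instances above with $f=R$. Its probabilities have a common denominator of polynomial size. Let $M$ be a multiple of that denominator with $k/M$ as small as desired.

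Make every vertex of $V$ a source. List each nonempty hyperedge $H$, with repetitions if needed, as $(u_j)_{j\in\{0,1\}^{T-1}}$. For $H$, create $M\Pr[H]$ disjoint cubes of new individuals $(v_j)_{j\in\{0,1\}^{T-1}}$.

At time $1$, $v_j$ receives weight $1$ from $u_j$. At time $t\ge2$, it receives weight $1$ from the member of its cube whose index differs from $j$ in coordinate $t-1$. A cube without initiators ends fully active if $H$ meets $A_0$, and otherwise stays inactive. Thus
$$0\le\sigma(A_0)-RM\operatorname{cov}(A_0\cap V)\le Rk .$$
The gap is preserved in both versions, up to an arbitrarily small error. Part (b) follows from Theorem 3(b). Part (c) follows from Lemma 2 with $r=\lfloor R^{1/(7C_0+1)}\rfloor$. ∎

### 4.3 Fixed Thresholds

A large group with fixed thresholds records the largest input it has received. A cube of groups therefore computes the maximum of $R$ linear functions.

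**Proof of Theorem 2(b).** Take a $\delta$-smooth instance from Fact 2. For $S\subseteq U\times\Sigma$, define vectors indexed by $\Gamma$:
$$y_{uw}(c)=|S_u\cap\pi_{uw}^{-1}(c)|,\qquad y_w=\mathbb E_{u\mid w}\,y_{uw}.$$
For a uniform map $h:\Gamma\to\{0,1\}^{T-1}$, put
$$Y_{w,h,j}=\sum_{c:\,h(c)=j}y_w(c),\qquad\Psi(S)=\mathbb E_{w,h}\max_jY_{w,h,j}.$$
A labeling of value $1$ gives a set of size $k$ with $\Psi=1$.

Suppose the value is at most $\delta$ and $|S|\le k$. Over $h$, each $Y_{w,h,j}$ has mean $\|y_w\|_1/R$ and variance at most $\|y_w\|_2^2/R$. The largest of the $R$ deviations is at most their Euclidean norm. Since $\mathbb E_w\|y_w\|_1\le1$, we get
$$\Psi(S)\le1/R+\mathbb E_w\|y_w\|_2.$$

Split $y_w$ according to whether $|S_u|\le B$. By Lemma 1, the short lists contribute at most $B\sqrt\delta$ to the last expectation. For a list of size $s>B$, smoothness gives
$$\mathbb E_{w\mid u}\|y_{uw}\|_2\le\sqrt{s+\delta s^2}\le s\sqrt{1/B+\delta}.$$
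By the triangle inequality, $\Psi(S)\le1/R+B\sqrt\delta+\sqrt{1/B+\delta}$. This is arbitrarily close to $1/R$ for large $B$ and then small $\delta$.

It remains to realize $\Psi$ as a spread. Make the members of $U\times\Sigma$ sources, and create a group of $M$ individuals for each triple $(w,h,j)$.

- At time $1$, each member receives weight $1/(|\Sigma|\deg w)$ from every $(u,a)$ with $u$ adjacent to $w$ and $h(\pi_{uw}(a))=j$. These weights sum to at most one, and the resulting input is $Y_{w,h,j}/|\Sigma|$.
- At time $t\ge2$, each member receives weight $1/M$ from every member of group $(w,h,j')$, where $j'$ differs from $j$ in coordinate $t-1$.

Fix $(w,h)$. Let $\zeta$ be $k/M$ plus the largest deviation, among its $R$ groups, of the empirical distribution function of the thresholds from the uniform one. The active fraction of a group is always within $\zeta$ of its largest input so far. By induction, at time $t$ it is within $t\zeta$ of the maximum of $Y_{w,h,j'}/|\Sigma|$ over the $j'$ that agree with $j$ outside the first $t-1$ coordinates.

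The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\zeta=O(k/M+R/\sqrt M)$. So, for a suitable polynomial $M$, the spread divided by the number of group members equals $\Psi(A_0\cap(U\times\Sigma))/|\Sigma|$ up to any prescribed constant error. As $|\Sigma|$ is constant, the gap is preserved in both versions. ∎

## 5 Approximation Algorithms

### 5.1 The Overall Approach

For redrawn thresholds we pass to coverage through live edges [8, 9] and reverse reachable sets [5].

**Lemma 3** *With redrawn thresholds, $\sigma=n\cdot\operatorname{cov}$ for a $2^T$-Coverage instance computable in polynomial time. Each of its hyperedges contains at most $2^{T-1}$ sources.*

**Proof.** Independently for every $(v,t)$, let $v$ pick $u$ with probability $b_t(u,v)$, and nobody with the remaining probability. Activate $v$ at time $t$ if its pick lies in $A_{t-1}$. Given $A_{t-1}$, these events are independent and have probabilities $\ell_{v,t}(A_{t-1})$, so the process has the correct law.

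Let $H_T=\{v\}$ for a uniform $v$. Let $H_{t-1}$ consist of $H_t$ and the time-$t$ picks of its members. Then $v\in A_T$ exactly when $H_0$ meets $A_0$. Also $|H_t|\le2^{T-t}$, and the law of $H_0$ can be listed by enumerating fewer than $2^T$ picks. Finally, a source picks nobody, so each member of $H_1$ contributes at most one source to $H_0$. ∎

Theorem 1(a) follows from Lemma 3 by using the better of Fact 1 and Theorem 3(a). In the source version we first delete all other individuals from the hyperedges. We prove Theorem 3(a) in Section 5.2 and Theorem 2(a) in Section 5.3.

### 5.2 Redrawn Thresholds

#### 5.2.1 The relaxation.

The next lemma combines the degree-based reduction of [12, 20] with the conditioning method of [4, 15]. We may assume $|V|>k$.

**Lemma 4** *Fix $f$ and $\varepsilon,\gamma\in(0,1)$. In polynomial time one can restrict the instance to $N\le\lceil fk/\varepsilon\rceil$ vertices and find numbers $x_v\in[0,1]$ and $P_{uv}$, with $P_{vv}=x_v$, such that:*

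1. *$\sum_vx_v=k$, and the matrix $(P_{uv}-x_ux_v)$ is positive semidefinite;*
2. *$\sum_{u,v}|P_{uv}-x_ux_v|\le\gamma N^2$;*
3. *each hyperedge $H$ has a random subset $\omega$ with $\Pr[u,v\in\omega]=P_{uv}$ for all $u,v\in H$, and the numbers $z_H=\Pr[\omega\ne\emptyset]$ satisfy $\mathbb E_Hz_H\ge(1-2\varepsilon)\mathrm{OPT}$.*

**Proof.** Let $d(v)=\Pr[v\in H]$. If there are more than $\lceil fk/\varepsilon\rceil$ vertices, keep that many of largest degree. For every set $S'$ of at most $k$ vertices,
$$\sum_u\Pr[u\in H,\ H\cap S'\ne\emptyset]\le f\cdot\mathrm{OPT}.$$
So a discarded vertex of a solution can be exchanged for a kept one at a loss of at most $f\cdot\mathrm{OPT}/N$. At most $k$ exchanges are needed, and they lose at most $\varepsilon\,\mathrm{OPT}$ in total.

Solve a sufficiently high constant level of the Lasserre relaxation for Boolean variables $X_v$, with constraint $\sum_vX_v=k$ and objective $\mathbb E_H[1-\prod_{v\in H}(1-X_v)]$. Its moments satisfy property 1 and provide the local distributions in property 3. This remains true after conditioning on up to $r$ variables, where $r=\lceil f/(\varepsilon\gamma^2)\rceil$.

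Condition successively on uniformly chosen variables, sampling their values from the current solution. Conditioning on $X_v$ lowers the expected variance of $X_u$ by at least $\operatorname{Cov}(X_u,X_v)^2$. Hence, after some number of steps less than $r$, the average squared covariance has expectation at most $1/r$. Property 2 then fails with probability at most $1/(r\gamma^2)\le\varepsilon/f$.

The objective keeps its expectation under conditioning. It never exceeds the sum of the $k$ largest degrees, which is at most $f\cdot\mathrm{OPT}$. So some outcome satisfies both 2 and 3. Enumerate the polynomially many outcomes to find it. ∎

As usual, we suppress the arbitrarily small numerical errors in solving the relaxation and in sampling.

#### 5.2.2 Rounding at one strength.

Fix $L\ge1$ and take $f$ large. Call $v$ *moderate* if $1/(Lf)\le x_v\le L/f$. Rounding at strength $K\ge0$ has three steps.

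1. Draw a centered Gaussian vector $(\xi_v)$ on the moderate vertices, with covariances
$$C_{uv}=\frac Kf\cdot\frac{P_{uv}-x_ux_v}{x_ux_v}.$$
2. Put $\Lambda_v=\exp(\xi_v-C_{vv}/2)$, and define $\lambda_v$ by $\mathbb Ee^{-\lambda_v\Lambda_v}=1-x_v$.
3. Given $\xi$, select vertices independently. Use probability $1-e^{-\lambda_v\Lambda_v}$ if $v$ is moderate and $x_v$ otherwise.

Every $v$ is selected with probability $x_v$, and strength $0$ is independent rounding.

In this subsection, implicit constants depend only on $K$ and $L$. We have $C_{vv}\le KL$, and hence $|C_{uv}|\le KL$. Every fixed moment of $\Lambda_v$ is thus $O(1)$. The increasing function $\lambda\mapsto1-\mathbb Ee^{-\lambda\Lambda_v}$ lies between $\lambda-\lambda^2e^{KL}/2$ and $\lambda$, so
$$\lambda_v=x_v(1+O(1/f)).\tag{2}$$

Fix a hyperedge $H$. All sums and products below are over its vertices. Put
$$z=z_H,\quad s=\sum x_v,\quad D=s-z,\quad Q=\sum x_v^2,\quad\Delta=D+1/f,$$
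$$m=\sum_{v\text{ moderate}}x_v,\qquad\kappa=e^{-m}\prod_{v\text{ not moderate}}(1-x_v).$$
The number $D=\mathbb E(|\omega|-1)^+$ measures how much the relaxation wastes on covering $H$ more than once. Let $\beta_v=\Pr[v\in\omega,\ |\omega|\ge2]$. Since $|\omega|\le f$,
$$\sum_{u\ne v}P_{uv}\le fD,\qquad\sum_v\beta_v\le2D,\qquad P_{uv}\le\sqrt{\beta_u\beta_v}\quad(u\ne v).\tag{3}$$
Sums over $u\ne v$ run over ordered pairs. Let $q_K$ be the probability that rounding at strength $K$ misses $H$.

**Lemma 5** *Suppose $D\le1$ and $f$ is large enough in terms of $K$ and $L$. For a constant $c(K,L)$,*
$$q_K-q_0\le4KLD,\tag{4}$$
$$q_K-q_0\le\frac{\kappa K}2\Big(D-\frac{m^2}f\Big)+c(K,L)\,\Delta^{3/2}.\tag{5}$$

**Proof.** For a set $B$ of moderate vertices of $H$, let $Y=\sum_{v\in B}\lambda_v\Lambda_v$. Write $\mathbb E_\tau$ for expectation after multiplying the off-diagonal covariances by $\tau\in[0,1]$. Then $\mathbb E_0e^{-Y}=\prod_{v\in B}(1-x_v)$, and $\mathbb E_\tau\Lambda_u\Lambda_v=e^{\tau C_{uv}}$ for $u\ne v$.

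We use the Gaussian interpolation formula $\frac d{d\tau}\mathbb E_\tau\phi=\frac12\sum_{u\ne v}C_{uv}\mathbb E_\tau\partial_u\partial_v\phi$. It applies to $\phi=e^{-Y}$, which has bounded derivatives in $\xi$, and gives
$$\frac d{d\tau}\mathbb E_\tau e^{-Y}=\frac K{2f}\sum_{u\ne v\in B}(P_{uv}-x_ux_v)W_{uv},\tag{6}$$
where
$$W_{uv}=\frac{\lambda_u\lambda_v}{x_ux_v}\,\mathbb E_\tau[\Lambda_u\Lambda_ve^{-Y}]\ge0 .$$

*Proof of (4).* Let $B$ consist of the moderate vertices with $K\beta_v\le fx_v^2$. Every other moderate vertex has $x_v\le KL\beta_v$, so these others have total mass at most $2KLD$.

For distinct $u,v\in B$, (3) gives $C_{uv}\le1$. By (2), $W_{uv}\le4$ for large $f$. The derivative (6) is then at most $2KD$. Ignoring the moderate vertices outside $B$ can only raise $q_K$, and it raises $q_0$ by at most their mass. Hence $q_K\le q_0+2KLD+2KD$.

*Proof of (5).* Let $B$ contain all moderate vertices of $H$. Note that $m\le s\le2$ and $|e^{\tau C_{uv}}-1|=O(|C_{uv}|)$. By (2) and (3), $\mathbb E_\tau Y=m+O(1/f)$ and
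$$\operatorname{Var}_\tau Y=O\Big(\sum_{v\in B}x_v^2+\frac1f\sum_{u\ne v\in B}(P_{uv}+x_ux_v)\Big)=O(\Delta).$$
Thus $\|e^{-Y}-e^{-m}\|_2\le\|Y-m\|_2=O(\sqrt\Delta)$. Also $|C_{uv}|=O(fP_{uv}+1/f)$. Cauchy–Schwarz gives, uniformly in $\tau$,
$$W_{uv}=e^{-m}+O(\sqrt\Delta+fP_{uv}).$$
By (3), $\sum_{u\ne v}P_{uv}^2\le4D^2$. Replacing each $W_{uv}$ by $e^{-m}$ therefore changes (6) by
$$O\Big(\frac1f\sum_{u\ne v\in B}(P_{uv}+x_ux_v)(\sqrt\Delta+fP_{uv})\Big)=O(\Delta^{3/2}+D^2+D/f)=O(\Delta^{3/2}).$$
After this replacement, (6) is at most $\frac K{2f}e^{-m}(fD-m^2+L^2/f)$. Integrate over $\tau$ and multiply by the probability of missing the vertices that are not moderate. ∎

#### 5.2.3 Mixing the strengths.

On a hyperedge where the ratio $\alpha$ is nearly tight, independent rounding gains about $(D+Q/2)/e$ over $\alpha z$. By the main term of (5), strength $2$ exchanges the gain $D/e$ for $m^2/(ef)$. Since $Q$ is at least about $1/f$, this suggests the gain $3/(2ef)$.

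The error term in (5), however, is too large when $D$ is not tiny. We therefore use a random strength whose mean is just below $2$. Its values are so far apart that, for each hyperedge, at most one of them needs the crude bound (4).

**Lemma 6** *For every small $\eta>0$ there are $L$ and a finitely supported distribution of strengths, both independent of $f$, with the following property. For all large $f$, every hyperedge $H$ is hit with probability at least*
$$\Big(\alpha+\frac{3/(2e)-O(\eta)}f\Big)z_H ,$$
*where the constant in $O(\eta)$ is absolute.*

**Proof.** Since $q_0\le e^{-s-Q/2}$,
$$1-q_0-\alpha z\ge(1-e^{-z}-\alpha z)+e^{-z}(1-e^{-D-Q/2}).\tag{7}$$
Both terms on the right are nonnegative. Call $H$ *critical* if $z\ge1-\eta$, $D\le\eta$ and $Q\le\eta$. The function $(1-e^{-z})/z$ is strictly decreasing. So (7) gives a constant $c_\eta\in(0,1/e)$ such that $1-q_0\ge(\alpha+c_\eta)z$ whenever $H$ is not critical.

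*The distribution.* Set $L=1/\eta$, $J=\lceil\eta^{-2}\rceil$, $\rho=1-40\eta$ and $K_1=4/c_\eta$. Given $K_j$, choose $\delta_j>0$ smaller than all earlier $\delta_i$ and satisfying $c(K_j,L)\sqrt{\delta_j}\le\eta K_j$. Then set $K_{j+1}=\max\{K_j,1/(\eta\delta_j)\}$.

For $j=1,\dots,J$, use strength $K_j$ with probability $2\rho/(JK_j)$. Otherwise use strength $0$. Let $q$ be the resulting probability of missing $H$.

*Hyperedges that are not critical.* A nonzero strength is used with probability at most $c_\eta/2$. Thus $1-q\ge(\alpha+c_\eta/2)z$, which suffices for large $f$.

*Critical hyperedges.* Here $|s-1|\le\eta$ and $e^{-s-Q}\le\kappa\le e^{-s}$, so $|\kappa-1/e|\le\eta$. Also (7) is at least $(1/e-\eta)(D+Q/2)$.

Let $j_0$ be the number of indices $j\le J$ with $\Delta\le\delta_j$. We bound $(q_{K_j}-q_0)/K_j$ in three ranges.

- For $j\le j_0$ it is at most $\frac\kappa2(D-m^2/f)+\eta\Delta$, by (5).
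- For $j=j_0+1$ it is at most $4LD\le4\eta J\Delta$, by (4).
- For $j\ge j_0+2$ it is at most $1/K_j\le\eta\delta_{j-1}<\eta\Delta$.

Averaging gives
$$q-q_0\le\rho\kappa\frac{j_0}J\Big(D-\frac{m^2}f\Big)+10\eta\Delta .$$
Since $(1/e-\eta)-\rho\kappa-10\eta\ge(40/e-12)\eta\ge\eta$, we obtain
$$1-q-\alpha z\ge\eta D+\Big(\frac1e-\eta\Big)\frac Q2+\rho\kappa\frac{j_0}J\cdot\frac{m^2}f-\frac{10\eta}f.\tag{8}$$

If $j_0<J$, then $D>\delta_J-1/f$, and (8) exceeds $1/f$ for large $f$.

If $j_0=J$, then (8) is at least $(1/e-O(\eta))(Q/2+m^2/f)-10\eta/f$. We claim that
$$Q/2+m^2/f\ge(3/2-11\eta)/f.$$
This is clear if $Q\ge3/f$. Otherwise, vertices with $x_v>L/f$ have total mass at most $Qf/L\le3\eta$, and those with $x_v<1/(Lf)$ have total mass at most $\eta$. Hence $m\ge1-5\eta$. Together with $Q\ge s^2/f\ge(1-\eta)^2/f$, this proves the claim.

In both cases $1-q-\alpha z\ge(3/(2e)-O(\eta))/f$. The lemma follows because $z\le1$. ∎

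#### 5.2.4 The algorithm.

**Proof of Theorem 3(a).** Fix $\eta$, take $f$ large enough for Lemma 6, and put $\varepsilon=f^{-2}$. If $k\le\varepsilon^{-2}$, use exhaustive search. Otherwise apply Lemma 4 and round at a random strength as in Lemma 6. This gives a set $S$ with
$$\mathbb E\operatorname{cov}(S)\ge\Big(\alpha+\frac{3/(2e)-O(\eta)}f\Big)(1-2\varepsilon)\,\mathrm{OPT}.$$
If $|S|>k$, output a uniform $k$-subset of $S$. Otherwise output $S$.

It remains to bound the loss in this last step. At every strength, $\mathbb E|S|=k$. The selection probability of a moderate vertex is a $1$-Lipschitz function of $\xi_v$. By Gaussian interpolation, two such probabilities have covariance at most $|C_{uv}|$ in absolute value. Hence
$$\operatorname{Var}|S|\le k+\sum_{u,v}|C_{uv}|\le k+K_JL^2f\gamma N^2.$$
Since $N\le2fk/\varepsilon$, a small constant $\gamma$ makes this at most $2\varepsilon^2k^2$.

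When $|S|>k$, a uniform $k$-subset keeps in expectation at least a fraction $k/|S|$ of the coverage. In particular $\operatorname{cov}(S)\le|S|\,\mathrm{OPT}/k$, so the expected loss given $S$ is at most $(|S|-k)\mathrm{OPT}/k$. The overall expected loss is at most $2\varepsilon\,\mathrm{OPT}$. As $\eta$ was arbitrary and $\varepsilon=o(1/f)$, the theorem follows. ∎

### 5.3 Fixed Thresholds

Here $\sigma$ need not be submodular. We compare it with $R$ coverage functions, one for each choice of the timesteps after the first at which influence passes along an edge.

**Lemma 7** *With fixed thresholds, one can compute in polynomial time functions $g_{\mathbf t}$, indexed by $\mathbf t\subseteq\{2,\dots,T\}$, such that*
$$\max_{\mathbf t}g_{\mathbf t}(S)\le\sigma(S)\le\sum_{\mathbf t}g_{\mathbf t}(S)\qquad\text{for all }S.$$
*Each $g_{\mathbf t}$ is a nonnegative combination of indicators of $H\cap S\ne\emptyset$, where $|H|\le2$ and $H$ contains at most one source.*

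**Proof.** For $v\in X\subseteq I$, let $p_t^X(v)$ be the probability that $v$ is active at time $t$ in the network induced on $X$, started from $S\cap X$.

Suppose $v\notin S$, and let $A'$ be the process on $X\setminus\{v\}$. It is independent of $\theta_v$ and agrees with the process on $X$ until $v$ becomes active. Therefore
$$p_t^X(v)=\mathbb E\max_{i\le t}\ell_{v,i}(A'_{i-1}).$$
For $t\ge2$, put $a=\sum_{u\in X\setminus\{v\}}b_t(u,v)\,p_{t-1}^{X\setminus\{v\}}(u)$. The last identity gives
$$\max\{p_{t-1}^X(v),a\}\le p_t^X(v)\le p_{t-1}^X(v)+a.\tag{9}$$
These inequalities also hold for $v\in S$, since $0\le a\le1$.

Define $g_\emptyset^X(v)=p_1^X(v)$. For nonempty $\mathbf t$ with largest element $t$, define
$$g_{\mathbf t}^X(v)=\sum_{u\in X\setminus\{v\}}b_t(u,v)\,g_{\mathbf t\setminus\{t\}}^{X\setminus\{v\}}(u).$$
By (9) and induction, $p_t^X(v)$ lies between the maximum and the sum of the $g_{\mathbf t}^X(v)$ over $\mathbf t\subseteq\{2,\dots,t\}$. Set $g_{\mathbf t}(S)=\sum_vg_{\mathbf t}^I(v)$. Its expansion has $n^{O(T)}$ terms.

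Finally, $p_1^X(v)$ is the probability that $S$ contains $v$ or the time-$1$ pick of $v$ in $X$, with picks as in Lemma 3. If $v$ has a pick, it is not a source. This gives the stated form. ∎

The next proof adapts the reflected thresholds of Mossel and Roch [14].

**Lemma 8** *With fixed thresholds, $\sigma(A_0\cup B_0)\le\sigma(A_0)+\sigma(B_0)$.*

**Proof.** Run $A_t$ with thresholds $\theta_v$ and $B_t$ with thresholds $1-\theta_v$, and let $U_t=A_t\cup B_t$. Let $a_v(t)$ and $a'_v(t)$ be the largest inputs to $v$ up to time $t$ in the two runs. Put $c_v(t)=\min\{1,a_v(t)+a_v'(t)\}$, with $c_v(0)=0$. An individual $v\notin U_0$ is outside $U_t$ exactly when $a_v(t)<\theta_v<1-a'_v(t)$.

Reveal $\theta_v$ when $v$ joins the union. The information revealed through time $t-1$ determines every $c_v(t)$. Given this information, the hidden thresholds are independent and uniform on their remaining intervals. So the remaining individuals join at time $t$ independently, with probabilities
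$$\frac{c_v(t)-c_v(t-1)}{1-c_v(t-1)}.$$

If $v$ joins at time $t$, draw $\theta'_v$ uniformly from $(c_v(t-1),c_v(t)]$. If it never joins, draw $\theta'_v$ uniformly from $(c_v(T),1]$.

These new thresholds are independent and uniform. To check this, take bounded measurable functions $\phi_v$ for $v\notin U_0$. At time $t$, multiply the values $\phi_v(\theta'_v)$ for those who have joined by the averages of $\phi_v$ over $(c_v(t),1]$ for the others. By the displayed probabilities this product is a martingale. Hence $\mathbb E\prod_v\phi_v(\theta'_v)=\prod_v\int_0^1\phi_v$.

Now run the process from $U_0$ with thresholds $\theta'$. By induction it stays inside $U_t$. Indeed, if it activates $v$ at time $t$, then $\theta'_v\le\ell_{v,t}(U_{t-1})\le c_v(t)$, which forces $v\in U_t$. Taking expected sizes proves the lemma. ∎

**Proof of Theorem 2(a).** For each $\mathbf t$, use Fact 1 to find a $\frac34$-approximate maximizer $S_{\mathbf t}$ of $g_{\mathbf t}$. Output the one with the largest value $g_{\mathbf t}(S_{\mathbf t})$. By Lemma 7, the ratio is $3/(4R)$. On sets of sources each $g_{\mathbf t}$ is additive and can be maximized exactly, which gives $1/R$.

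For the remaining bound, let $M=\lceil\sqrt R\rceil$. If $n\le Mk$, any $k$ individuals give ratio $1/M$, which is enough. Otherwise put $g=\sum_{\mathbf t}g_{\mathbf t}$. Let $Z$ consist of the $Mk$ individuals with the largest values $g(\{v\})$, and let $d$ be the smallest of these values. Output a uniform $k$-subset $S$ of $Z$.

By Lemmas 7 and 8, $\mathrm{OPT}\le\sigma(Z)+kd$. Applying Lemma 8 to a random partition of $Z$ into $M$ sets of size $k$ gives $\sigma(Z)\le M\,\mathbb E\sigma(S)$.

A hyperedge with $i\le2$ members in $Z$ is hit with probability at least $\frac iM(1-\frac1{2M})$. Therefore
$$R\,\mathbb E\sigma(S)\ge\mathbb Eg(S)\ge\Big(1-\frac1{2M}\Big)kd.$$
Combining these bounds,
$$\mathrm{OPT}\le(M+R+R/M)\,\mathbb E\sigma(S)\le(\sqrt R+1)^2\,\mathbb E\sigma(S).\qquad∎$$

## 6 Conclusions and Future Work

For a constant horizon, the approximability of Linear Threshold spread depends on whether individuals keep their thresholds. If they redraw them, the best ratio is $1-1/e+\Theta(2^{-T})$, assuming UGC. If they keep them, it is $(1-o(1))2^{1-T}$. Since our algorithms are randomized, these statements of optimality also assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

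Several questions remain. With redrawn thresholds and unrestricted initiators, we have only placed the coefficient of $2^{-T}$ between $\frac3{2e}$ and $\frac3e$. Our rounding is proved to beat Fact 1 only for very large $f$, and its running time is impractical, so we report no experiments. Finally, our hard instances are directed, and undirected snapshots may allow better ratios.
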